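# THE CRITICAL FLETCHER–REEVES WEIGHT IN A FAMILY OF HYBRID CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Hanachi, Sellami and Belloufi combine the Liu–Storey (LS), Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) parameters convexly, with weight $\gamma=1/2$ on FR. We study all constant weights $\gamma<1$, without restarts, on smooth strongly convex functions of condition number $\kappa$. The critical weight for descent is Polyak's heavy-ball momentum $\gamma_*=((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$. If $\gamma<\gamma_*$, two arbitrarily accurate strong Wolfe steps can produce an uphill direction on a quadratic. If $\gamma>\gamma_*$, a sufficiently accurate strong Wolfe search guarantees sufficient descent, provided that $\gamma\ge1/2$ or that the remaining weight is on LS. For $\kappa\ge16$, $0<1-\gamma\le1/(4\sqrt\kappa)$ and fixed Wolfe parameters $\delta\le\sigma\le1/10$, the worst-case number of iterations for relative accuracy $\varepsilon\to0$ is $\Theta((\kappa+(1-\gamma)^{-1})\log(1/\varepsilon))$. Finally, the original algorithm, which uses Powell's restart, has sufficient descent for $\sigma<(21-\sqrt{241})/10$, and can lose descent on general smooth functions for every larger $\sigma$.

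**Mathematics Subject Classification.** 65K05, 90C25, 90C30, 90C60.

**Keywords.** Hybrid conjugate gradient method, convex combination, sufficient descent, worst-case complexity.

## 1. Introduction

We consider the unconstrained problem
$$\min\{f(x),\ x\in\mathbb R^n\},$$
where $f$ is continuously differentiable. With $g_k=\nabla f(x_k)$, a conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1}$$
The step $\alpha_k>0$ is required to satisfy the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{2}$$
with $\delta,\sigma\in(0,1)$. Writing $y_k=g_{k+1}-g_k$, the six classical parameters [10] are
$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},$$
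$$\beta_k^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{\rm LS}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k},\qquad \beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

Many hybrid methods average parameters from the two rows. Andrei [2] combined HS with DY. Djordjević combined FR with PRP [6] and FR with LS [7]. Ben Hanachi, Sellami and Belloufi [3] combined LS, FR and PRP, and fixed the FR weight at $1/2$. Their Theorem 1 asserts sufficient descent for all $0<\delta\le\sigma<1$. Their algorithm includes Powell's restart [14], but their proof makes no explicit use of it. This raises the question of how much FR weight is needed to obtain descent from averaging alone.

The two extreme weights are understood. Al-Baali [1] proved sufficient descent for FR when $\sigma<1/2$, and Gilbert and Nocedal [8] extended this to $|\beta_k|\le\beta_k^{\rm FR}$. Dai showed that PRP can go uphill on a strongly convex function even for small $\sigma$ (see [10]). An average of FR and PRP need not satisfy $|\beta_k|\le\beta_k^{\rm FR}$. For such intermediate formulas, Dai and Yuan [4] obtained descent for small enough $\sigma$ by imposing Powell's restart.

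As for rates, Nemirovsky and Yudin [11] showed that classical CG methods need not improve on steepest descent. Das Gupta *et al.* [5] studied FR and PRP with exact line searches. They proved an $O(\kappa^2\log(1/\varepsilon))$ bound for PRP and computed unfavorable examples for up to four iterations.

In this paper we show that the critical FR weight is
$$\gamma_*=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,$$
which is also the optimal momentum of the heavy-ball method on quadratics [13]. Below $\gamma_*$, no division of the remaining weight and no choice of $\sigma$ guarantees descent. Above it, a small $\sigma$ suffices when the remaining weight is on LS, and for every division when $\gamma\ge1/2$. For weights close enough to one, we also prove matching upper and lower complexity bounds. To our knowledge, neither the threshold nor these bounds were known.

The paper is organized as follows. Section 2 describes the method and proves the descent threshold and the convergence rate. Section 3 constructs the matching slow example. Section 4 returns to the restarted algorithm and the regression model of [3]. Section 5 concludes.

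## 2. The hybrid method, algorithm

Fix $0\le\gamma<1$ and put $\eta=1-\gamma$. The family of [3] is
$$\beta_k=\lambda_k\beta_k^{\rm LS}+\gamma\beta_k^{\rm FR}+(\eta-\lambda_k)\beta_k^{\rm PRP},\qquad 0\le\lambda_k\le\eta. \tag{3}$$
The LS weight $\lambda_k$, called $\delta_k$ in [3], may be chosen by any rule.

**Algorithm H($\gamma$)**

**Step 1.** Given $x_0$, set $d_0=-g_0$ and $k=0$.

**Step 2.** If $g_k=0$, stop.

**Step 3.** Choose $\alpha_k>0$ satisfying (2), and compute $x_{k+1}$.

**Step 4.** Compute $d_{k+1}$ from (1) and (3), increase $k$, and return to Step 2.

We measure descent and line search error by
$$r_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad t_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k}.$$
Thus $r_0=1$, $|t_k|\le\sigma$, and sufficient descent means $r_k\ge c>0$ for all $k$.

### 2.1. The sufficient descent condition

**Assumption 1.** *The function $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\kappa=L/\mu>1$.*

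Put $K=(\kappa+1)/(2\sqrt\kappa)$. Then $\gamma_*=(K-1)/(K+1)$, and
$$1-\frac{\eta(1+K)}2=\frac{\gamma-\gamma_*}{1-\gamma_*}. \tag{4}$$
Since $d_k^Ty_k=(1+t_k)r_k\|g_k\|^2$, we can write (3) as
$$\beta_k=\frac{\gamma q_k\|g_{k+1}\|^2+\eta q_k'\,g_{k+1}^Ty_k}{d_k^Ty_k}, \tag{5}$$
where $q_k=(1+t_k)r_k$ and $q_k'$ lies between $1+t_k$ and $q_k$. If $\lambda_k=\eta$, then $q_k'=1+t_k$.

**Lemma 1.** *Suppose that Assumption 1 holds, $r_k>0$ and $g_{k+1}\ne0$. Define*
$$K_k=\frac{\|d_k\|\|y_k\|}{d_k^Ty_k},\qquad w_k=\frac{(g_{k+1}^Ty_k)(g_{k+1}^Td_k)}{\|g_{k+1}\|^2\,d_k^Ty_k}.$$
*Then $1\le K_k\le K$, $|2w_k-1|\le K_k$, and*
$$r_{k+1}=1-\gamma q_k\frac{t_k}{1+t_k}-\eta q_k'w_k. \tag{6}$$

*Proof.* With $s=\alpha_kd_k$, Theorem 2.1.12 of [12] gives
$$(\mu+L)\,y_k^Ts\ge\mu L\|s\|^2+\|y_k\|^2\ge2\sqrt{\mu L}\,\|s\|\|y_k\|.$$
Hence $1\le K_k\le K$. The eigenvalues of $y_kd_k^T+d_ky_k^T$ lie between $d_k^Ty_k-\|d_k\|\|y_k\|$ and $d_k^Ty_k+\|d_k\|\|y_k\|$, which bounds $w_k$. Finally, multiply the recurrence for $d_{k+1}$ by $g_{k+1}^T$ and use (5). □

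The first theorem is the lower bound on the FR weight.

**Theorem 1.** *Let $f$ be any strictly convex quadratic whose Hessian has condition number $\kappa>1$. Let $0<\delta<1/2$ and $0<\sigma<1$. There is a starting point such that, for every $\gamma$, every rule for $\lambda_k$ and every $\varepsilon>0$, some two steps satisfying (2) give*
$$r_2\le\frac{\gamma-\gamma_*}{1-\gamma_*}+\varepsilon.$$
*In particular, $d_2$ can be uphill if $\gamma<\gamma_*$, and there is no uniform sufficient descent constant if $\gamma=\gamma_*$.*

*Proof.* We start in the plane through the minimizer spanned by two extreme eigenvectors. The iterates stay in this plane. Put $h=\sqrt{K^2-1}$. After an orthogonal change of variables and a scaling of $f$, the Hessian on the plane is
$$A=\begin{pmatrix}1&h\\h&1+2h^2\end{pmatrix}.$$
Indeed, $\operatorname{tr}A/(2\sqrt{\det A})=K$, so $A$ has condition number $\kappa$.

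Choose $x_0$ with $g_0=(-1,0)$, and take $\alpha_0=1+t$ with $t>0$ small. Then $t_0=t$ and
$$g_1=(t,(1+t)h),\qquad \beta_0=(1+t)^2h^2+t^2+\eta t,\qquad d_1=(\beta_0-t,-(1+t)h).$$
We have $K^2A^{-1}g_1=(tK^2-h^2,h)$. The second search line therefore contains the minimizer only if
$$\beta_0=t+(1+t)(h^2-tK^2).$$
The right side is less than $(1+t)h^2$, whereas $\beta_0\ge(1+t)h^2$. So the gradient does not vanish on this line.

As $t\to0$,
$$g_1\to(0,h),\qquad d_1\to(h^2,-h),\qquad Ad_1\to(0,-hK^2).$$
Let $v=(h,-1-K)$. For small $t$ there is a unique $\alpha_1$ for which $g_2=g_1+\alpha_1Ad_1$ is a multiple of $v$, and this multiple is nonzero. Moreover, $\alpha_1\to K^{-2}$, $g_2\to0$, $t_1\to0$ and $r_1\to1$. On a quadratic,
$$f(x_{k+1})-f(x_k)=\tfrac12(1-t_k)\alpha_kg_k^Td_k,$$
so both steps satisfy (2) for small $t$. Finally,
$$w_1=\frac{(v^TAd_1)(v^Td_1)}{\|v\|^2\,d_1^TAd_1}\longrightarrow\frac{(1+K)hK^2\cdot hK(1+K)}{2K(1+K)\cdot h^2K^2}=\frac{1+K}2.$$
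Since $q_1,q_1'\to1$ uniformly in the weights, (4) and (6) finish the proof. □

The next theorem shows that this bound is exact.

**Theorem 2.** *Suppose that Assumption 1 holds and $\gamma>\gamma_*$. Suppose also that $\gamma\ge1/2$, or that $\lambda_k=\eta$ for all $k$. There are $\sigma_0,c>0$, depending only on $\kappa$ and $\gamma$, such that every run of H($\gamma$) with $\sigma\le\sigma_0$ satisfies*
$$c\le r_k\le2\qquad\text{for all }k. \tag{7}$$

*Proof.* We use induction, assuming $0<r_j\le2$ for $j\le k$. We take $\sigma\le1/4$, and the constants in $O(\cdot)$ depend only on $\kappa$. Put $R_k=\max\{1,r_k\}$. Since $0<q_k,q_k'\le(1+\sigma)R_k$, Lemma 1 gives
$$1-\tfrac\eta2R_k(K_k+1)-O(\sigma)\le r_{k+1}\le1+\tfrac\eta2R_k(K_k-1)+O(\sigma). \tag{8}$$
If $\lambda_k=\eta$, this holds with $1$ in place of $R_k$. Then $|r_{k+1}-1|\le\eta(1+K)/2+O(\sigma)$, and (4) proves the result.

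Now let $\gamma\ge1/2$. Choose $M$ with
$$1+K<M<\frac2\eta,\qquad 2+\eta M\,\frac{3K-1}{2(K+1)}<M. \tag{9}$$
Any $M$ slightly below $2/\eta$ works. Indeed, $1+K<2/\eta$ by (4), and at $M=2/\eta$ the left side of the last inequality equals
$$5-\frac4{K+1}<5-2\eta\le\frac2\eta,$$
because $\eta\le1/2$.

Call step $k$ *deep* if $\|g_{k+1}\|<\sqrt\sigma\,\|y_k\|$. If it is not deep, then
$$|w_k|\le\frac{|t_k|}{1+t_k}\frac{\|y_k\|}{\|g_{k+1}\|}=O(\sqrt\sigma),\qquad\text{so}\qquad r_{k+1}=1+O(\sqrt\sigma). \tag{10}$$
If it is deep, then $\|y_k\|\le\|g_k\|/(1-\sqrt\sigma)$. The definition of $K_k$ and formula (5) give, respectively,
$$r_kK_k\le(1+O(\sqrt\sigma))\frac{\|d_k\|}{\|g_k\|},\qquad \frac{\|d_{k+1}\|}{\|g_{k+1}\|}\le1+\eta R_kK_k+O(\sqrt\sigma). \tag{11}$$

We add to the induction the claim that every deep step satisfies $R_k(1+K_k)\le M$. There are two cases.

**Case 1.** Either $r_k\le1$, which includes $k=0$, or step $k-1$ is not deep. By (10), $R_k(1+K_k)\le1+K+O(\sqrt\sigma)$.

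**Case 2.** We have $r_k>1$, and step $k-1$ is deep. By (8), (11) and the claim for step $k-1$,
$$r_k+r_kK_k\le2+\tfrac\eta2R_{k-1}(3K_{k-1}-1)+O(\sqrt\sigma)\le2+\eta M\,\frac{3K-1}{2(K+1)}+O(\sqrt\sigma).$$
Here we used that $(3u-1)/(u+1)$ increases with $u$.

In both cases, (9) proves the claim for all $\sigma$ below a bound independent of $k$. Now (8) for deep steps and (10) for the others give
$$|r_{k+1}-1|\le\eta M/2+O(\sqrt\sigma).$$
Since $\eta M/2<1$, the induction is complete. □

**Remark 1.** Theorem 1 and the case $\gamma\ge1/2$ of Theorem 2 hold for convex combinations of all six classical parameters, with $\gamma$ the total weight of FR, CD and DY. Formula (5) then holds with $q_k,q_k'$ in the convex hull of $1$, $1+t_k$ and $(1+t_k)r_k$. In Theorem 1 we still have $\beta_0\ge\beta_0^{\rm DY}\ge(1+t)h^2$ and $\beta_0\to h^2$. The proofs use nothing else about $\beta_k$.

### 2.2. Convergence analysis

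Let $x^*$ be the minimizer, and put $F_k=f(x_k)-f(x^*)$.

**Theorem 3.** *Suppose that Assumption 1 holds and that a run of H($\gamma$) satisfies (7). Then*
$$F_k\le4F_0\exp\left(-\frac{k}{C(\kappa+1/\eta)}\right),$$
*where $C$ depends only on $c$, $\delta$ and $\sigma$.*

*Proof.* We may assume that the gradients involved are nonzero. The letter $C$ denotes constants depending only on $c,\delta,\sigma$. Define
$$D_k=-\frac{d_k}{\|g_k\|^2},\qquad X_k=\mu F_k\|D_k\|^2,\qquad Y_k=\mu D_k^T(x_k-x^*),\qquad V_k=X_k-3Y_k+10.$$
Strong convexity gives $Y_k^2\le2X_k$, so $3|Y_k|\le X_k/2+9$ and
$$\tfrac12X_k+1\le V_k\le\tfrac32X_k+19. \tag{12}$$
Convexity gives $Y_0\ge X_0$, so $V_0\le10$.

Put $u_k=-\alpha_kg_k^Td_k/F_k$ and $\Delta_k=F_k/F_{k+1}-1$. The first condition in (2) gives $\delta u_k\le\min\{1,\Delta_k\}$. The second gives $L\alpha_k\|d_k\|^2\ge(1-\sigma)r_k\|g_k\|^2$, which is equivalent to $\kappa u_kX_k\ge(1-\sigma)r_k^2$. Hence
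$$1\le C\kappa\Delta_kX_k. \tag{13}$$

By (3) and (7),
$$D_{k+1}=\frac{g_{k+1}}{\|g_{k+1}\|^2}+b_kD_k,\qquad b_k=\gamma+\eta p_k,\qquad |p_k|\le\frac{\|y_k\|}{c\|g_{k+1}\|}.$$
We have $\|y_k\|^2\le L\alpha_kd_k^Ty_k\le2Lu_kF_k\le2L\Delta_kF_{k+1}/\delta$ and $\|g_{k+1}\|^2\ge2\mu F_{k+1}$. Therefore
$$p_k^2\le C\kappa\Delta_k. \tag{14}$$

Since $g_{k+1}^TD_{k+1}=r_{k+1}$, the recurrence for $D_k$ implies
$$\|D_{k+1}\|^2=b_k^2\|D_k\|^2+\frac{2r_{k+1}-1}{\|g_{k+1}\|^2}.$$
Using $r_{k+1}\le2$, $F_{k+1}\le F_k$ and $g_{k+1}^T(x_{k+1}-x^*)\ge F_{k+1}$, we obtain
$$X_{k+1}\le b_k^2X_k+\frac{3\mu F_{k+1}}{\|g_{k+1}\|^2},\qquad Y_{k+1}\ge b_k\Big(Y_k-\frac{u_kX_k}{r_k}\Big)+\frac{\mu F_{k+1}}{\|g_{k+1}\|^2}.$$
The last terms cancel in $V_{k+1}$, so
$$V_{k+1}-V_k\le(b_k^2-1)X_k+3(1-b_k)Y_k+3|b_k|u_kX_k/c.$$
Convexity of the square gives $b_k^2\le\gamma+\eta p_k^2$, and hence $|b_k|\le1+\eta p_k^2$. Also,
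$$3(1-b_k)Y_k\le3\eta|1-p_k|\sqrt{2X_k}\le\eta\left(\tfrac12X_k+18+18p_k^2\right).$$
It follows that
$$V_{k+1}-V_k\le-\tfrac\eta2X_k+18\eta+C(\Delta_k+\eta p_k^2)(X_k+1).$$
By (12), the first two terms sum to at most $-\eta V_k/3+25\eta$. We bound $25\eta$ using (13), and $p_k^2$ using (14). With $\Gamma=C(1+\eta\kappa)\ge1$, this gives
$$\frac{V_{k+1}}{V_k}\le1-\frac\eta3+\Gamma\Delta_k\le e^{-\eta/3}(1+\Delta_k)^{2\Gamma}.$$
Multiplying these inequalities, we get $1\le V_k\le10e^{-\eta k/3}(F_0/F_k)^{2\Gamma}$, which proves the theorem. □

## 3. Worst-case analysis

We now show that both terms in $\kappa+1/\eta$ are necessary.

**Theorem 4.** *Let $\kappa\ge16$ and $1/2\le\gamma<1$. There are a function on $\mathbb R^3$ satisfying Assumption 1, a starting point, and a constant $C_0=C_0(\kappa,\gamma)>0$ with the following property. For every rule for $\lambda_k$, the method (1), (3) with exact line searches satisfies (2) for all $\delta\le1/4$ and all $\sigma$, and*
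$$F_k\ge C_0F_0\exp\left(-\frac{400k}{\kappa+1/\eta}\right)\qquad\text{for all }k.$$

The proof uses a family of self-similar spirals, which are related to the roots-of-unity cycles of the heavy-ball method in [9]. The slow spirals do not satisfy $d_0=-g_0$. We therefore enter a fast spiral and deform it gradually into a slow one. The function is supplied by the following result.

**Lemma 2** ([15, Theorem 4]). *Let $0<\mu<L$. For triples $(x_k,g_k,f_k)$, put $E_{jk}=f_j-f_k-g_k^T(x_j-x_k)$ and*
$$J_{jk}=E_{jk}-\frac\mu2\|x_j-x_k\|^2-\frac{\|g_j-g_k-\mu(x_j-x_k)\|^2}{2(L-\mu)}.$$
*If all $J_{jk}\ge0$, some $f$ satisfying Assumption 1 has $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

The case of countably many triples follows from the finite case by the Arzelà–Ascoli theorem, applied to the gradients.

*Proof of Theorem 4.* Take $L=4$ and $\mu=4/\kappa\le1/4$. We always set $f_k=\frac12g_k^Tx_k$, and define
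$$W_{jk}=E_{jk}-\tfrac14(g_j-g_k)^T(x_j-x_k).$$
Both $J_{jk}$ and $W_{jk}$ are then rotation-invariant quadratic forms in $(x_j,g_j,x_k,g_k)$.

With exact line searches, LS and PRP coincide, and the method reads
$$g_{k+1}^Td_k=0,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2-\eta g_{k+1}^Tg_k}{\|g_k\|^2}\,d_k. \tag{15}$$
For such a step, $W_{k,k+1}\ge0$ is the first condition in (2) with $\delta=1/4$.

**Step 1: Spirals.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $0<\omega<\pi/2$ and $\cos\omega\le B<1$, put
$$m=\frac{(1-B)(B-\cos\omega)}{(1+B)(1-\cos\omega)},\qquad H=\cos\omega+m(1-\cos\omega),\qquad \rho=B+\eta H.$$
Then $m\ge0$ and
$$1-m=\frac{|e^{\mathrm i\omega}-B|^2}{(1+B)(1-\cos\omega)}>0.$$
We only use parameters with $\rho<1$. Define
$$T(\xi,z)=\rho\,(e^{\mathrm i\omega}\xi,z),\qquad g=(\sqrt{1-m},\sqrt m),\qquad d=-\left(\frac{\sqrt{1-m}}{1-Be^{-\mathrm i\omega}},\frac{\sqrt m}{1-B}\right).$$
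We have $\|g\|=1$, $(Tg)^Tg=\rho H$, $Td=-Tg+\rho Bd$, and
$$(Tg)^Td=-\rho\left(\frac{(1-m)(\cos\omega-B)}{|e^{\mathrm i\omega}-B|^2}+\frac m{1-B}\right)=0.$$
Since $\rho B=\rho^2-\eta\rho H$, the sequences $g_k=T^kg$ and $d_k=T^kd$ satisfy (15).

Take the constant step
$$\alpha=\sin^2\omega+(\rho-\cos\omega)(B-\cos\omega)=(1-\rho)(1-B)+(\rho+B)(1-\cos\omega).$$
These two expressions show that $\sin^2\omega\le\alpha\le2(1-\cos\omega)$. Put $x_k=(\xi_k,z_k)=-\alpha\sum_{j\ge k}d_j$. Summing the geometric series gives
$$g_k=((1-\mathrm i\tau)\xi_k,\ \mu_0z_k),\qquad \tau=\frac{\eta H\sin\omega}\alpha,\qquad \mu_0=\frac{(1-\rho)(1-B)}\alpha\le1. \tag{16}$$

**Step 2: A path of spirals.** Let $N\ge5$ be the least integer with $1-\cos\frac{2\pi}{N+1}<\frac52\eta$, and put $\omega_1=2\pi/N$. Then
$$\cos\omega_1>0.3,\qquad 1-\cos\omega_1\le(6/5)^2\cdot\tfrac52\eta=3.6\eta.$$
Fix $\omega_0\in(2\pi/5,\pi/2)$, to be specified in Step 5. The path has two legs.

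- On the first leg, $B=\cos\omega$, and $\omega$ decreases from $\omega_0$ to $\omega_1$.
- On the second leg, $\omega=\omega_1$, and $B$ increases until $1-\rho$ first equals $96/\kappa$. This happens before $B=1$, because $\rho>B$. We omit this leg if $1-\rho\le96/\kappa$ already holds at its start.

On both legs,
$$\eta H\le\tfrac25(1-\cos\omega). \tag{17}$$
For $N>5$, this follows from $H\le1$ and the minimality of $N$. For $N=5$, it follows from $\eta\le1/2$, $\cos\omega<0.31$ and $H\le\cos\omega+\frac14(1-\cos\omega)^2<1/2$.

On the first leg, $z_k=0$ and $1-\rho\ge\frac35(1-\cos\omega)>0$. On the second leg, $1-B\ge\eta H\ge0.3\eta$ and $\alpha\le7.2\eta$, so $\mu_0\ge(1-\rho)/24\ge\mu$. The final ratio $\bar\rho$ satisfies
$$0.3<\bar\rho<1,\qquad 1-\bar\rho\le\min\{4\eta,96/\kappa\}\le\frac{100}{\kappa+1/\eta}. \tag{18}$$

**Step 3: Strict inequalities along the path.** By (16) and (17), $\tau\le\frac25\tan(\omega/2)\le\frac25$. Put $\nu=-\log\rho$. We claim that
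$$\cosh l\nu-\cos l\omega\ge\tan(\omega/2)\,|\sin l\omega|\qquad(l=1,2,\dots). \tag{19}$$
This is clear if $\sin l\omega=0$. If $l\omega$ is at distance at least $\omega$ from $2\pi\mathbb Z$, it follows from $1-\cos\theta=|\tan(\theta/2)\sin\theta|$. These cases cover the second leg, and also the first leg when $l\omega\le\pi$.

On the first leg with $l\omega>\pi$, the Cauchy–Schwarz inequality gives $\cosh l\nu-\cos l\omega\ge\sinh(l\nu)|\sin l\omega|$. Moreover,
$$\sinh l\nu\ge\frac\pi\omega(1-\rho)\ge\frac2{\sin\omega}\cdot\frac35(1-\cos\omega)\ge\tan\frac\omega2.$$
This proves (19).

By (16),
$$E_{jk}=\tfrac12|\xi_j-\xi_k|^2+\tau\operatorname{Im}(\bar\xi_k\xi_j)+\tfrac12\mu_0(z_j-z_k)^2.$$
With $l=|j-k|$, we have $|\xi_j-\xi_k|^2=2|\xi_j||\xi_k|(\cosh l\nu-\cos l\omega)$. So (19) bounds the absolute value of the middle term by $\frac15|\xi_j-\xi_k|^2$. The $z$-terms of $J_{jk}$ and $W_{jk}$ are nonnegative, because either $z_k\equiv0$ or $\mu\le\mu_0\le L$. Since
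$$\frac3{10}-\frac\mu2-\frac{1+\tau^2}{2(4-\mu)}\ge\frac1{50},\qquad \frac3{10}-\frac14\ge\frac1{50},$$
we conclude that
$$\min\{J_{jk},W_{jk}\}\ge\tfrac1{50}|\xi_j-\xi_k|^2. \tag{20}$$
Also, $|\xi_j-\xi_0|\ge(1-\rho)|\xi_0|>0$ for $j\ge1$. By compactness, $J_{0j}$, $J_{j0}$ and $W_{01}$ have a common positive lower bound over the whole path and all $j\ge1$.

**Step 4: Following the path.** Parametrize the path continuously by $s\in[0,1]$, and mark the data of spiral $s$ by a superscript $s$. Let $\mathcal R(\theta)$ be the rotation by $\theta$ about the $z$-axis. For a large integer $Q$ and $k\ge-1$, define
$$s_k=\min\{1,\max\{0,k/Q\}\},\qquad \theta_0=0,\quad \theta_{k+1}=\theta_k+\omega^{s_k},\qquad n_k=\mathcal R(\theta_k)\frac{d^{s_k}}{\|d^{s_k}\|}.$$
For $k\ge0$, let $\phi_k$ be the angle between $n_{k-1}$ and $n_k$. Define new sequences by
$$v_k=\frac{\cos\phi_k\,n_{k-1}-n_k}{\sin\phi_k},\qquad \rho_k=\eta v_k^Tv_{k+1}+\sin\phi_k\cot\phi_{k+1},\qquad a_k=\prod_{j=0}^{k-1}\rho_j,$$
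$$g_k=a_kv_k,\qquad d_k=\frac{a_kn_k}{\sin\phi_k},\qquad x_k=-\sum_{j\ge k}\alpha^{s_j}d_j.$$
They satisfy (15) exactly. Indeed, $v_{k+1}$ is a unit vector orthogonal to $n_k$, and
$$d_{k+1}+g_{k+1}=a_{k+1}\cot\phi_{k+1}\,n_k=\rho_k(\rho_k-\eta v_k^Tv_{k+1})\,d_k.$$

If $s_k$ were constant, these formulas would reproduce the corresponding spiral, with $\cos\phi_k=B$ and $\rho_k=\rho$. This follows from $Td=-Tg+\rho Bd$ and $Tg\perp d$.

The quantities $\phi_k,v_k,\rho_k$ depend continuously on $n_{k-1},n_k,n_{k+1}$, and their definitions commute with rotations. For large $Q$, uniform continuity therefore keeps all $\rho_k$ and $\cos\phi_k$ in a fixed compact subinterval of $(0,1)$. It also gives
$$\sup_{k,j\ge0}\left\|a_k^{-1}\mathcal R(-\theta_k)(x_{k+j},g_{k+j})-(x_j^{s_k},g_j^{s_k})\right\|\longrightarrow0\qquad(Q\to\infty). \tag{21}$$
To see this, note that for each fixed $j$ the normalized gradient and step with index $k+j$ approach those of spiral $s_k$, uniformly in $k$. All these vectors decay geometrically in $j$, uniformly in $k$ and $Q$. This controls both large $j$ and the tails of the series for $x_{k+j}$.

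By (20), (21) and homogeneity, for large $Q$ the new sequence satisfies $J_{jk}\ge0$ and $W_{k,k+1}\ge0$ for all $j,k\ge0$. For $k>Q$ it is a rotated and scaled copy of the final spiral. The initial spiral has $\|x_j^0\|,\|g_j^0\|\le1$, so we may also assume $\|x_j\|,\|g_j\|\le2$ for all $j\ge0$.

**Step 5: The first iteration.** Put $P=\tan\omega_0$ and prepend
$$g_{-1}=-Pn_{-1},\qquad d_{-1}=-g_{-1},\qquad x_{-1}=x_0+g_{-1}.$$
Since $\phi_0=\omega_0$, $\|g_0\|=1$ and $g_0\perp n_{-1}$, the relations (15) hold for $k=-1$. Uniformly in $j\ge0$, both $J_{-1,j}$ and $J_{j,-1}$ equal
$$\frac{3(1-\mu)}{2(4-\mu)}P^2+O(P),$$
and $W_{-1,0}=P^2/4+O(P)$. The constants in $O(P)$ are absolute. We therefore first fix $\omega_0$ so close to $\pi/2$ that these quantities are positive, and then choose $Q$.

Lemma 2 now provides $f$. Started at $x_{-1}$, the method generates our sequence. Since $x_k,g_k,f_k\to0$, the minimum value is $0$. For large $k$, $f_k$ is a positive multiple of $\bar\rho^{\,2k}$. Finally, (18) gives $-2\log\bar\rho\le4(1-\bar\rho)\le400/(\kappa+1/\eta)$. □

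**Corollary 1.** *Let $\kappa\ge16$, $0<1-\gamma\le1/(4\sqrt\kappa)$ and $0<\delta\le\sigma\le1/10$. Under Assumption 1, H($\gamma$) satisfies $g_k^Td_k\le-\frac25\|g_k\|^2$ for every rule for $\lambda_k$. As $\varepsilon\to0$, the worst-case number of iterations needed for $F_k\le\varepsilon F_0$ is*
$$\Theta\left(\Big(\kappa+\frac1{1-\gamma}\Big)\log\frac1\varepsilon\right),$$
*with constants depending only on $\delta$ and $\sigma$.*

*Proof.* Since $|w_k|\le(1+K)/2\le\sqrt\kappa$, formula (6) gives
$$|r_{k+1}-1|\le\left(\tfrac1{10}+\tfrac{11}{40}\right)\max\{1,r_k\}=\tfrac38\max\{1,r_k\}.$$
As in Al-Baali's argument [1], induction yields $2/5\le r_k\le8/5$. Apply Theorems 3 and 4. □

## 4. Application to the SCH algorithm and to regression analysis

Algorithm SCH of [3] takes $\gamma=1/2$ and chooses $\lambda_k$ from the condition $d_{k+1}^Ty_k=0$. We read the truncation rule of [3] as keeping $\gamma=1/2$ and clipping $\lambda_k$ to $[0,1/2]$. The value of $\lambda_k$ is immaterial when LS and PRP agree. The direction is reset to $-g_{k+1}$ whenever $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$. With this restart, the threshold concerns $\sigma$.

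**Theorem 5.** *Let $\sigma_*=(21-\sqrt{241})/10\approx0.5476$. If $\sigma<\sigma_*$, SCH satisfies the sufficient descent condition for every differentiable $f$. If $\sigma_*<\sigma<1$, then for every $\delta$ it can generate an uphill direction on a $C^\infty$ function on $\mathbb R^3$ with Lipschitz gradient and bounded level sets.*

*Proof.* A restart gives $r_{k+1}=1$. Otherwise, $p=g_{k+1}^Ty_k/\|g_{k+1}\|^2$ lies in $(4/5,6/5)$, and $\beta_k$ is the value allowed by (3) that is nearest to $\beta_k^{\rm HS}$. Hence
$$r_{k+1}=1-t_km_k,\qquad m_k=\operatorname{median}\left\{\frac{r_k(1+p)}2,\ \frac{r_k+p}2,\ \frac p{1+t_k}\right\}.$$
Put $R(p)=1+p\sigma/(1-\sigma)$, and note that $R(p)\le p/(1-\sigma)$ for $p\ge1$. For $p=6/5$, the inequality $\sigma(R(p)+p)/2<1$ is equivalent to $5\sigma^2-21\sigma+10>0$, that is, to $\sigma<\sigma_*$.

**Case 1.** Let $\sigma<\sigma_*$ and $R=R(6/5)$. If $0<r_k\le R$, then
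$$0<m_k\le\max\left\{\frac{R+6/5}2,\ \frac6{5(1+t_k)}\right\}\le\frac6{5(1-\sigma)}.$$
Therefore
$$0<1-\max\{\sigma(R+6/5)/2,\ 3/5\}\le r_{k+1}\le R,$$
and induction applies.

**Case 2.** Let $\sigma>\sigma_*$. Fix $p\in(1,6/5)$ so close to $6/5$ that $R=R(p)$ satisfies
$$\frac{\sigma(R+p)}2>1,\qquad \frac{R(1+p)}2>\frac p{1-\sigma}.$$
The second inequality holds at $p=6/5$ because $\sigma>5/11$.

Take $t_0=0$, so that $r_1=1$. Then use $t_k=-\sigma$ and this value of $p$. For $1\le r_k\le R$, we get
$$r_{k+1}=\min\{1+\sigma(1+p)r_k/2,\ R\}.$$
The affine function $1+\sigma(1+p)r/2-r$ is positive at $r=1$ and at $r=R$, so $r_k$ reaches $R$ in finitely many steps. One more step with $t_k=\sigma$ gives $r_{k+1}\le1-\sigma(R+p)/2<0$.

It remains to realize these numbers. Choose $g_0\perp g_1$ with $\|g_0\|=\varepsilon$ and $\|g_1\|=1$, so that $\|d_1\|\ge1/\varepsilon$. Given a unit $g_k$, write $d_k=-r_kg_k+h_ke_k$ with $h_k\ge0$ and a unit vector $e_k\perp g_k$. If $h_k$ is large, we can choose $\chi_k$ so that
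$$g_{k+1}=(1-p)g_k+\frac{(t_k+1-p)r_k}{h_k}\,e_k+\chi_k\,g_k\times e_k$$
is a unit vector. It has the prescribed $t_k$ and $p$, and it triggers no restart. Since $\beta_k\ge1/2$, we have $\|d_{k+1}\|\ge\|d_k\|/2-1$. Thus all the finitely many $h_k$ are large when $\varepsilon$ is small.

Choose positive steps making the iterates distinct, and function values satisfying (2). Adding a compactly supported $C^\infty$ function to $\|x\|^2$ interpolates these finite data. Multiplying $f$ by a large constant keeps the gradients above any fixed stopping tolerance. □

Thus Theorem 1 of [3] fails on part of its stated range, while its conclusion holds for $\sigma<\sigma_*$.

### 4.1. The regression model

The quadratic part of the least squares objective (33) in [3] is $u^TSu$, where
$$S=\begin{pmatrix}8&36&204\\36&204&1296\\204&1296&8772\end{pmatrix}.$$
The Rayleigh quotients at $(0,0,1)$ and $(20,-9,1)$ are $8772$ and $368/482$. Hence $\kappa>10^4$ and $\gamma_*>0.96$. The weight $1/2$ exceeds $\gamma_*$ only for $\kappa<17+12\sqrt2\approx33.97$.

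By Theorem 1, removing the restart therefore destroys the descent guarantee on this model, even with the values $\delta=10^{-3}$ and $\sigma=10^{-4}$ used in [3]. This concerns the steps that (2) permits; a particular line search code need not select them.

## 5. Conclusion

For unrestarted convex combinations of LS, FR and PRP on smooth strongly convex functions, a uniform sufficient descent guarantee requires an FR weight above Polyak's momentum $\gamma_*$. For small $\sigma$, this is also sufficient when $\gamma\ge1/2$ or when the remaining weight is on LS.

The weight is constrained from the other side as well. For $\kappa\ge16$ and fixed $\delta\le\sigma\le1/10$, descent requires $1-\gamma<4/\sqrt\kappa$, and an $O(\kappa\log(1/\varepsilon))$ bound requires $1-\gamma=\Omega(1/\kappa)$. Both properties hold when $1/\kappa\le1-\gamma\le1/(4\sqrt\kappa)$, and no constant weight $\gamma\in[1/2,1)$ gives a better order.

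We have not determined the exact threshold when $\gamma<1/2$ and PRP has positive weight, nor the behavior of SCH at $\sigma=\sigma_*$.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.* **5** (1985) 121–124.

[2] N. Andrei, A hybrid conjugate gradient algorithm for unconstrained optimization as a convex combination of Hestenes–Stiefel and Dai–Yuan. *Stud. Inf. Control* **17** (2008) 55–70.

[3] S. Ben Hanachi, B. Sellami and M. Belloufi, A new family of hybrid conjugate gradient method for unconstrained optimization and its application to regression analysis. *RAIRO Oper. Res.* **58** (2024) 613–627.

[4] Y.H. Dai and Y. Yuan, A three-parameter family of nonlinear conjugate gradient methods. *Math. Comp.* **70** (2001) 1155–1167.

[5] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

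[6] S.S. Djordjević, New hybrid conjugate gradient method as a convex combination of FR and PRP methods. *Filomat* **30** (2016) 3083–3100.

[7] S.S. Djordjević, New hybrid conjugate gradient method as a convex combination of LS and FR conjugate gradient methods. *Acta Math. Sci.* **39** (2019) 214–228.

[8] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2** (1992) 21–42.

[9] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[10] W.W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods. *Pac. J. Optim.* **2** (2006) 35–58.

[11] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

[12] Y. Nesterov, Introductory Lectures on Convex Optimization. Kluwer (2004).

[13] B.T. Polyak, Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4** (1964) 1–17.

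[14] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* **12** (1977) 241–254.

[15] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161** (2017) 307–345.
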